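# Tightness of the Weil Bound up to Logarithmic Degree in Large Characteristic, and the Coherence of Trace-Code Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensing matrices built from traces of algebraic geometry codes, using all the rational points of a fixed curve, have coherence $O(r/\sqrt m)$. Here $m$ is the number of rows and $r$ is the pole order, which Abin, Shahrivari and Amini take to be logarithmic in $m$. We ask whether the factor $r$ can be reduced. On the projective line, this amounts to asking whether Weil's bound $(d-1)\sqrt q$ for exponential sums of degree $d$ is attained. We prove that it is attained up to a factor $1-\varepsilon$, over every field of size $q$ and characteristic $p$, whenever $2\le d\le c_\varepsilon\min\{p,\log q\}$. A direct use of Deligne's equidistribution theorem only reaches degrees of order $\sqrt{\log q}$. The gain comes from a new cohomological vanishing theorem. As a consequence, for fixed genus $g$ and large $q$, the coherence is $\Theta(r/\sqrt m)$ whenever $3g+3\le r=O(\log m)$ and $p\ge r$. Classical quadratic forms give the same conclusion for bounded $p$. For intermediate $p$, a gap of at most $O(\sqrt r)$ remains.

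*Keywords:* Algebraic geometry code, coherence, compressed sensing, equidistribution, Weil bound.

## 1. Introduction

In compressed sensing, a sparse vector is recovered from its image under a fat matrix $\mathbf\Phi$ with $m$ rows. For deterministic matrices, the usual certificate of recovery is the coherence $\mu_{\mathbf\Phi}$, the largest modulus of an inner product between two different normalized columns. By the Welch bound, $\mu_{\mathbf\Phi}\ge1/\sqrt{2m}$ once there are $2m$ columns.

Abin, Shahrivari and Amini [1] construct such matrices from a curve over $\mathbb F_q$ of characteristic $p$. They evaluate functions with a single pole of order at most $r$, take traces, and exponentiate. On a fixed curve, they bound the coherence by $O(p^2r/\sqrt m)$. Their choice of $r$ has order $\log_pq$, which leaves a factor $O(\log m)$ above the Welch bound. The factor $p^2$ disappears if Weil's estimate is applied directly. In this paper we study whether the factor $r$ can be reduced as well.

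For the projective line, the problem is to find a polynomial of degree $d$ whose exponential sum has order $d\sqrt q$. Moment and packing arguments give only the order $\sqrt{dq}$ [2, 3]. Deligne's equidistribution theorem [4] and Katz's monodromy computation [5] show that Weil's bound is approached when $d$ is fixed and $p$ is large. That argument saves a single factor $q^{-1/2}$, whereas the unitary matrices with trace of order $d$ have measure $\exp(-\Theta(d^2))$. It therefore stops at $d=O(\sqrt{\log q})$. Larger degrees can be reached in special fields, using monomials when $q-1$ has suitable divisors, or quadratic forms when $p$ is small [6]. The recent works [7, 8] on trace codes concern upper bounds on curves of large genus.

We reach degrees of order $\min\{p,\log q\}$ in every finite field. To our knowledge, even for prime fields, no earlier result valid for all large $p$ gave the order $d\sqrt p$ beyond $d=O(\sqrt{\log p})$. The equidistribution estimate behind our result fails for degrees much larger than $\log q$ (Remark 1).

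### 1.1. Road-map

Each polynomial of degree $d$ determines a conjugacy class in the unitary group $U(d-1)$. We attach a *level* $h$ to every irreducible representation of this group, and show that the associated sheaf has no cohomology in degrees below $h/5$. This saves $q^{-h/10}$, which compensates for the growth of the representations with $h$. The proof follows the sheaf as the degree of the polynomial drops.

Sawin [9] proposed a vanishing hypothesis for this family, with a view to moments of $L$-functions. We do not prove that hypothesis. For hyperelliptic curves, vanishing that is uniform in the representation was obtained by topological methods in [10, 11]. We borrow from [11] the idea of comparing a family with the stable behavior of its monodromy groups. Our sheaves are wildly ramified, and we work directly in characteristic $p$.

### 1.2. Outline

Section 2 fixes the notation and recalls the matrices. Section 3 presents the results and applies them to the curves of [1]. The appendices contain the proof of the equidistribution theorem.

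## 2. Preliminaries

Let $\psi(x)=\exp(2\pi \mathrm i\,\mathrm{Tr}_{\mathbb F_q/\mathbb F_p}(x)/p)$, and put $S(f)=\sum_{x\in\mathbb F_q}\psi(f(x))$. Suppose that $f$ has degree $d\ge2$ prime to $p$, and write $n=d-1$. By Weil's theorem, the normalized Frobenius eigenvalues of the sum define a conjugacy class $\Theta_f$ in $U(n)$, and
$$S(f)=-\sqrt q\,\mathrm{tr}\,\Theta_f .$$
We write $\mathbb E_f$ for the average over all polynomials of degree exactly $d$, and $\int$ for the Haar average over $U(n)$.

Let $M$ be an irreducible algebraic representation of $GL_n$, with character $\chi_M$ and highest weight $\lambda_1\ge\dots\ge\lambda_n$. Its *width* is $\max_i|\lambda_i|$. Its *level* is the least $h\in\{0,\dots,n\}$ such that $M$ has a nonzero vector fixed by $GL_{n-h}$. Only the trivial representation has level zero. Both numbers are preserved by duality.

By the branching rule, a highest weight of level $h$ has at most $h$ positive and at most $h$ negative entries. Thus $M$ is a summand of a product with at most $2h$ factors,
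$$P=\bigotimes_{\lambda_i>0}\mathrm{Sym}^{\lambda_i}(\mathbb C^n)\otimes\bigotimes_{\lambda_i<0}\mathrm{Sym}^{-\lambda_i}(\mathbb C^n)^* .\tag{1}$$
For an integer $w\ge1$, put $A=\binom{w+d+2}{w}$, so that $A\ge w+d+2$. Among the representations of level $h$ and width at most $w$, we then have
$$\#\{M\}\le A^{2h},\qquad \dim M\le A^{2h}.\tag{2}$$

### 2.1. Matrix Design

Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $\mathbb F_q$. Let $P_\infty,P_1,\dots,P_m$ be distinct rational points. The space $L(rP_\infty)$ consists of the functions whose only pole is at $P_\infty$, with order at most $r$. Let $\gamma$ be the least $r$ for which it contains a nonconstant function. The Riemann–Roch theorem gives $\gamma\le g+1$.

**Design 1** ([1]). Consider the words $(\mathrm{Tr}f(P_i))_{i\le m}$ with $f\in L(rP_\infty)$, and select one from each class modulo constant words. The columns of $\mathbf\Phi$ are the corresponding vectors $m^{-1/2}(\psi(f(P_i)))_{i\le m}$.

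By linearity, $\mu_{\mathbf\Phi}$ is the maximum of $\frac1m|\sum_i\psi(f(P_i))|$ over the functions with a nonconstant word. If all rational points other than $P_\infty$ are used, the Weil–Bombieri estimate [12] gives
$$\mu_{\mathbf\Phi}\le(2g-1+r)\sqrt q/m.\tag{3}$$

## 3. Main Contribution

We begin with an equidistribution theorem. Its error is relative, so it can detect very rare events.

**Theorem 1.** *Let $2\le d<p$, $1\le w<p$ and $q\ge A^{200}$. Let $G\ge0$ be a linear combination of irreducible characters of $U(d-1)$ of width at most $w$. Then*
$$\Big|\mathbb E_f\,G(\Theta_f)-\int G\Big|\le2q^{-1/20}\int G .$$

The proof is given in Appendices A–D.

**Theorem 2.** *Let $d\ge2$ and $K\ge1$ be integers with $p>Kd$ and $q\ge(6K)^{400d}$. Then some $f\in\mathbb F_q[x]$ of degree $d$ satisfies*
$$|S(f)|\ge\Big(1-\frac{28\log(6K)}K\Big)(d-1)\sqrt q .$$
*In particular, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that Weil's bound is attained up to a factor $1-\varepsilon$ whenever $2\le d\le c_\varepsilon\min\{p,\log q\}$.*

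*Proof.* Take $w=Kd$. Then $A\le(\mathrm e(K+1))^{d+2}\le(6K)^{2d}$, so Theorem 1 applies to
$$G(\Theta)=|\det(1+\Theta)|^{2w}.$$
Since $G\ge0$, the coefficient of $\chi_M$ in $G$ has modulus at most $\dim M\int G$. By (2),
$$4^{wn}=G(1)\le\sum_{h=0}^nA^{6h}\int G\le2A^{6n}\int G .$$
Hence some $f$ satisfies
$$G(\Theta_f)\ge\tfrac12\int G\ge4^{wn}A^{-7n}.\tag{4}$$
If $\theta_1,\dots,\theta_n$ are the eigenangles of $\Theta_f$, then
$$4^{-wn}G(\Theta_f)=\prod_i\Big(\frac{1+\cos\theta_i}2\Big)^w\le\exp\Big(-\frac w2\,(n-\mathrm{Re}\,\mathrm{tr}\,\Theta_f)\Big).$$
Therefore $n-\mathrm{Re}\,\mathrm{tr}\,\Theta_f\le14n(\log A)/w\le28n\log(6K)/K$. □

**Remark 1.** For $w=500d$, Theorem 1 allows $d$ of order $\log q$, and this order is optimal. Indeed, suppose that its conclusion holds with relative error $1/2$. Then (4) gives an $f$ with $|\det(1+\Theta_f)|^2\ge3^n$. For $k=\lfloor n/2\rfloor$, the Keating–Snaith formula [13] gives
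$$\int|\det(1+\Theta)|^{2k}=\prod_{i,j=1}^k\frac{n+i+j-1}{i+j-1}\le\binom{n+k}k^k\le8^{nk/2}.$$
The polynomial $f$ alone contributes at least $q^{-d-1}3^{nk}$ to the corresponding average. Hence $(3/\sqrt8)^{nk}\le2q^{d+1}$, which forces $d=O(\log q)$.

The next lemma transfers a large sum from the line to any curve and any set of evaluation points.

**Lemma 1.** *Let $f\in\mathbb F_q[x]$ have degree $d\ge2$ prime to $p$, with $\gamma d\le r$. Then $\mu_{\mathbf\Phi}\ge|S(f)|/q-\gamma d^2/m$.*

*Proof.* Choose a nonconstant $z\in L(\gamma P_\infty)$. All the functions $f(z+b)$, $b\in\mathbb F_q$, lie in $L(rP_\infty)$, and
$$\frac1q\sum_b\frac1m\sum_i\psi\big(f(z(P_i)+b)\big)=\frac{S(f)}q .$$
So $|S(f)|/q\le\mu_{\mathbf\Phi}+|B|/q$, where $B$ is the set of those $b$ that give a constant word.

The set $Z=\{z(P_i)\}$ has at least $m/\gamma$ elements. The matrix $(\psi(f(t+b)))_{t,b\in\mathbb F_q}$ has singular values $|S(f+ax)|\le d\sqrt q$, for $a\in\mathbb F_q$. Its $Z\times B$ submatrix has constant columns, and hence norm $\sqrt{|Z||B|}$. Thus $|B|\le\gamma d^2q/m$. □

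**Theorem 3.** *Put $R=\min\{r/\gamma,\log q\}$. Assume that $R\ge3$ and $m\ge8\gamma R^2\sqrt q$. Then, for an absolute constant $c>0$, the matrix of Design 1 satisfies*
$$\mu_{\mathbf\Phi}\ge\frac c{\sqrt q}\,\max\Big\{\min\{R,p\},\ \frac Rp\Big\}.$$
*In particular, fix $g$ and $C$, use all rational points other than $P_\infty$, and let $3g+3\le r\le C\log q$. If $p\ge r$ or $p\le C$, then $\mu_{\mathbf\Phi}=\Theta(r/\sqrt m)$ for large $q$, with constants depending only on $g$ and $C$.*

*Proof.* Let $\sigma$ be the maximum of $|S(f)|/\sqrt q$ over the polynomials whose degree is prime to $p$ and lies in $[2,R]$. Parseval's identity in the linear coefficient gives $\sigma\ge1$. Lemma 1 then yields $\mu_{\mathbf\Phi}\sqrt q\ge\sigma-1/8\ge7\sigma/8$.

Take $K=500$ and $d=\lfloor\min\{R,p\}/3300\rfloor$. If $d\ge2$, Theorem 2 gives $\sigma\ge d/4$. Together with $\sigma\ge1$, this proves the first term of the maximum.

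The second term comes from the classical construction by quadratic forms (see [6]). We may assume that $R\ge p+1$. Write $q=p^\nu$, and take $k\ge1$ maximal with $p^k+1\le R$, so that $2k<\nu$. Consider the forms $\mathrm{Tr}\sum_{i\le k}a_ix^{p^i+1}$, where $i\ge0$ for odd $p$ and $i\ge1$ for $p=2$. Their polar forms make up an $\mathbb F_p$-space of dimension $\nu(k+1)$ or $\nu k$, respectively. We use two known bounds on spaces of $\nu\times\nu$ matrices.

- For odd $p$, a space of symmetric matrices whose nonzero members have corank below $2k$ has dimension at most $(\nu+1)k$ [14].
- A space of alternating matrices whose nonzero members have corank below $2k-1$ has dimension at most $(\nu-1)k$ [15].

So one of our nonzero forms has corank at least $2k$, or at least $2k-1$ if $p=2$. After a suitable linear term is added, its sum has modulus at least $p^k\sqrt{q/2}$. As $p^k>(R-1)/p$, the second term follows.

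The last assertion follows from (3) and $|m-q|\le2g\sqrt q$. □

### 3.1. Examples

In these examples, all rational points other than $P_\infty$ are used.

*Genus Zero Curves*

**Example 1.** Here $m=q$. For $r<p$, the matrix has $m^r$ columns, and its coherence is the maximum of $|S(f)|/q$ over $1\le\deg f\le r$. Theorem 2 and (3) give
$$\mu_{\mathbf\Phi}=(1-o(1))\,\frac{r-1}{\sqrt m}\qquad\text{whenever } 2\le r=o(\min\{p,\log m\}).$$
In this range, even the leading constant of (3) is correct.

*Elliptic Curves*

**Example 2.** Here $\gamma=2$. For large $q$ and $6\le r=O(\log m)$, every elliptic curve with $p\ge r$ gives $\mu_{\mathbf\Phi}=\Theta(r/\sqrt m)$. The same holds in characteristics 2 and 3, which are used in [1]. Choosing a maximal curve does not change this order.

*Hermitian Curves*

**Example 3.** The curve $y^p+y=x^{p+1}$ has $\gamma=p$. Fix $p$, let $q=p^{2\widetilde m}$ grow, and take $r=2\widetilde m+O(1)$ as in [1]. Then $\mu_{\mathbf\Phi}=\Theta(\log m/\sqrt m)$.

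## 4. Conclusion

Weil's bound is asymptotically attained for all degrees $2\le d=o(\min\{p,\log q\})$. On curves of fixed genus, the factor $r$ in the coherence bound of [1] is necessary for $3g+3\le r=O(\log m)$, provided that $p\ge r$ or $p$ is bounded. When $p$ grows more slowly than $r$, our upper and lower bounds differ by a factor of order $\min\{p,r/p\}$, and we have not closed this gap. The lower bounds concern the complete matrix of Design 1; selected columns can have smaller coherence. The constants have not been optimized.

## Appendix A. Cohomological Tools

We use $\overline{\mathbb Q}_\ell$-sheaves with $\ell\ne p$, and fix an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. Except when counting points, we work over $\overline{\mathbb F}_q$ and omit Tate twists. The symbol $D^{\ge b}$ denotes complexes whose cohomology sheaves vanish in degrees below $b$. Base change, the Künneth and projection formulas, and Poincaré duality are used freely.

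Fix $0\le n\le p-2$. For $-1\le s\le n$, let $X_s\cong\mathbb A^{s+2}$ be the space of polynomials $f=\sum f_ix^i$ of degree at most $s+1$. Put $U_s=X_s\setminus X_{s-1}$ for $s\ge0$, and $U_{-1}=X_{-1}$. Let $\iota_s:U_s\to X_n$ be the inclusion. A *Kummer sheaf* on $U_s$, $s\ge0$, is a sheaf $\mathcal L_\chi(f_{s+1})$ with $\chi$ a tame character of finite order.

Let $\pi:X_n\times\mathbb A^1\to X_n$ be the projection, and define
$$V=R^1\pi_!\mathcal L_\psi(f(x)),\qquad\overline V=R^1\pi_!\mathcal L_\psi(-f(x)),\qquad V^{a,a'}=V^{\otimes a}\otimes\overline V^{\otimes a'} .$$
We rely on the following results.

**(T1)** [4, §§3.3, 3.4, 3.7] On $U_s$, $s\ge0$, the sheaves $V$ and $\overline V$ are lisse of rank $s$ and pure of weight one, and the other direct images vanish. The cup product $V\otimes\overline V\to\overline{\mathbb Q}_\ell$ is defined on all of $X_n$ and is perfect on these strata. A representation $M$ of $GL_s$ gives a semisimple lisse sheaf $M(V)$ on $U_s$. For a sheaf of weight zero, the Frobenius eigenvalues on $H^i_c$ have modulus at most $q^{i/2}$.

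**(T2)** [16, §4.1] For an affine morphism $\varphi$, the functor $R\varphi_!$ is left exact for the perverse t-structure. So is $\iota_s^!$. Hence, if $\varphi:Z\to X_n$ is affine, $Z$ is smooth and connected, and $\mathcal F$ is lisse, then $\iota_s^!R\varphi_!\mathcal F\in D^{\ge\dim Z-\dim U_s}$. Taking $Z=U_t$ and $Z=X_n\times\mathbb A^{a+a'}$ gives
$$\iota_s^!\,\iota_{t!}\mathcal F\in D^{\ge t-s}\quad(s\ge-1),\tag{A.1}$$
$$\iota_s^!\,V^{a,a'}\in D^{\ge n-s}\quad(s\ge0).\tag{A.2}$$

**(T3)** [17] For an affine henselian pair $(Y,Z)$, a torsion étale sheaf has the same sections over $Y$ as over $Z$.

**(T4)** Deligne's weak Lefschetz theorem [18, §3.4]. Let $\mathcal F$ be lisse on an affine open subset $Z$ of $\mathbb A^i$, and let $Z'$ be a general hyperplane section. Then $H^j(Z,\mathcal F)\to H^j(Z',\mathcal F)$ is bijective for $j<i-1$ and injective for $j=i-1$.

**(T5)** [19, Theorem 3.2] Let $\sigma$ and $u$ be commuting automorphisms of a variety $Z$, of finite order prime to $p$ and of $p$-power order, respectively. The alternating trace of $\sigma u$ on $H_c^*(Z)$ equals that of $u$ on $H^*_c(Z^\sigma)$.

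**(T6)** [20, Theorem 12] If $F$ has degree at most $\delta$, then $\sum_i\dim H^i_c(\mathbb A^N,\mathcal L_\psi(F))\le3(\delta+1)^N$.

## Appendix B. Degeneration to Lower Degree

Fix $0\le s<n$ and put $e=n-s$. Let $Y$ be the henselization of $\{f_{s+1}\ne0\}\subset X_n$ along $U_s$, and let $Y_t\subset Y$ be the preimage of $U_t$. We keep the same names for sheaves and inclusions pulled back to $Y$. This pullback commutes with direct images and with $\iota_s^!$.

Truncation of polynomials retracts $Y$ onto $U_s$. Let $E$ be the pullback of $V|_{U_s}$ under this retraction. Apply (T3) to an integral model of $E^\vee\otimes V$ modulo powers of $\ell$. It shows that the identity on $U_s$ extends to a map $E\to V$ on $Y$. We obtain $\overline E\to\overline V$ in the same way. The induced pairing on $E\otimes\overline E$ is perfect, since it is perfect on $U_s$. Taking orthogonal complements gives
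$$V=E\oplus W,\qquad\overline V=\overline E\oplus\overline W\qquad\text{on }Y.$$
On $Y_t$, the sheaves $W$ and $\overline W$ are lisse of rank $t-s$ and dual to each other. If a representation $M$ of $GL_n$ restricts to $\bigoplus M_1\otimes M_2$ on $GL_s\times GL_e$, then
$$M(V)=\bigoplus M_1(E)\otimes M_2(W)\qquad\text{on }Y_n.\tag{B.1}$$
Write $\mathsf F=\iota_s^*R\iota_{n*}$, also after taking a product with another variety.

**Lemma 2.** *Let $\kappa$ be a Kummer sheaf on $U_n$. The cohomology sheaves of $\mathsf F(W^{a,a'}\otimes\kappa)$ are direct sums of Kummer sheaves on $U_s$. They vanish if $p\nmid a-a'$.*

*Proof.* We first express this complex in terms of the point $x=\infty$. Let $\mathcal L^\pm$ be the extension by zero of $\mathcal L_\psi(\pm f(x))$ to $X_n\times\mathbb P^1$. Let $B$ be a complex on $Y_n\times Z$, where $Z$ is a product of projective lines. On $Y\times Z\times\mathbb P^1$, take the adjunction map
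$$\mathcal L^+\otimes R\iota_{n*}B\longrightarrow R\iota_{n*}(\mathcal L^+\otimes B),$$
and restrict it over $U_s$. It is an isomorphism for $x\ne\infty$, where $\mathcal L^+$ is lisse, and its source vanishes at $x=\infty$. Its cone is therefore $\mathsf F(\mathcal L^+\otimes B)|_{x=\infty}$.

Pushing forward along $\mathbb P^1$ gives the adjunction map of $V[-1]\otimes R\iota_{n*}B$. This is an isomorphism on the summand belonging to the lisse sheaf $E$, while $W$ vanishes on $U_s$. Comparing the cones, we get
$$\mathsf F(W\otimes B)[-1]\cong\mathsf F(\mathcal L^+\otimes B)|_{x=\infty}.$$
The same holds for $\overline W$ and $\mathcal L^-$. Using one new variable $x_i$ for each tensor factor, we find that a shift of $\mathsf F(W^{a,a'}\otimes\kappa)$ is isomorphic to
$$\mathcal N=\mathsf F(\mathcal K)|_{x_1=\dots=x_{a+a'}=\infty},\qquad\mathcal K=\kappa\otimes\bigotimes_i\mathcal L^\pm(x_i).$$

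Next we change the coordinate at infinity. For $\beta\in\mathcal B=\mathbb G_m\times\mathbb A^{s+1}$, put
$$\varphi_\beta(x)=\beta_1x+\beta_0+\dots+\beta_{-s}x^{-s},$$
and let $T_\beta f$ be the polynomial part of $f\circ\varphi_\beta$. The map $T_\beta$ is a linear automorphism of $X_n$. It preserves degrees and multiplies $f_{n+1}$ by $\beta_1^{n+1}$. Near the locus where all $x_i=\infty$, the two maps
$$(\beta,f,(x_i))\mapsto(T_\beta f,(x_i)),\qquad(\beta,f,(x_i))\mapsto(f,(\varphi_\beta(x_i)))$$
are smooth. The difference $f\circ\varphi_\beta-T_\beta f$ is regular at infinity and vanishes there. Hence the two pullbacks of $\mathcal K$ differ by a rank-one sheaf that is lisse on the whole neighborhood. At infinity, this sheaf restricts to $\mathcal L_\chi(\beta_1^{n+1})$, where $\kappa=\mathcal L_\chi(f_{n+1})$.

Apply smooth base change and set $f=x^{s+1}$. With $o(\beta)=T_\beta x^{s+1}$, we see that $o^*\mathcal N$ is a constant complex tensored with $\mathcal L_\chi(\beta_1^{n+1})$. Given $\beta_1$, we can solve successively for $\beta_0,\dots,\beta_{-s}$ in terms of $o(\beta)$, because $p\nmid s+1$. So $o:\mathcal B\to U_s$ is the étale cover $\beta_1^{s+1}=f_{s+1}$. As $\mathcal N$ is a summand of $o_*o^*\mathcal N$, the first assertion follows.

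Finally, $\mathcal K$ is the external product of $\mathcal L_\psi((a-a')f_0)$ with a sheaf in the other coordinates, so $\mathcal N$ has the same form. Kummer sheaves are constant in $f_0$. Thus $\mathcal N=0$ unless $p\mid a-a'$. □

From now on, $M$ is an irreducible representation of $GL_n$ of width less than $p$, and $\kappa$ is a Kummer sheaf on $U_n$. We consider the ordinary direct image
$$\mathcal M=\iota_{n*}(M(V)\otimes\kappa).$$

**Lemma 3.** *The stalk of $\mathcal M$ at a geometric point $u$ of $U_s$ is $M^{GL_e}$ if $\kappa$ is trivial, and zero otherwise. Here $GL_e$ acts on the generic fiber of $W$.*

*Proof.* Let $\Gamma$ be the fundamental group of the preimage of $U_n$ in the strict localization of $X_n$ at $u$. The stalk is $(M\otimes\kappa)^\Gamma$, and $\Gamma$ acts on $M$ through $GL_e$.

Suppose that $e=1$. Then (B.1) involves only powers $W^{\otimes a}$ with $|a|<p$. By Lemma 2, the terms with $a\ne0$ have no invariants. The term with $a=0$ is fixed if $\kappa$ is trivial, and has no invariants otherwise. This proves the case $e=1$.

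Now let $e\ge2$, and let $I\subset\Gamma$ be an inertia group of the irreducible divisor $f_{n+1}=0$. Apply the first case at the generic point of this divisor. It settles the case of nontrivial $\kappa$. For trivial $\kappa$, it shows that $I$ acts through a torus $T\subset GL_e$ conjugate to $\{\mathrm{diag}(t,1,\dots,1)\}$, and that $M^I=M^T$.

Let $H$ be the connected algebraic group generated by the $\Gamma$-conjugates of $T$. It fixes $M^\Gamma$ pointwise, so it suffices to prove that $H=GL_e$. By Zariski–Nagata purity, the conjugates of $I$ generate $\Gamma$ topologically. Hence $H$ contains the image of $\Gamma$.

The map $V\to\iota_{n*}\iota_n^*V$ is an isomorphism off $X_{n-2}$, by the case $e=1$. By (A.2), $V$ has no local cohomology in degrees 0 and 1 along $X_{n-2}\setminus X_{-1}$. So the map is also an isomorphism at $u$, which means that $W^\Gamma=0$. Likewise, $\overline W^\Gamma=0$.

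Suppose that $H$ preserves a subspace $0\ne W_1\ne W$ of the generic fiber. Then $T$ acts trivially on $W_1$ or on $W/W_1$. All its $\Gamma$-conjugates act trivially on the same space, and hence so does $\Gamma$. This contradicts the previous paragraph. Thus $H$ is irreducible.

Write $W=\mathbb Cv\oplus W_0$, where $T$ scales $v$ and fixes $W_0$. The two nonzero $T$-weight spaces of $\mathrm{Lie}\,H$ lie in $\mathrm{Hom}(\mathbb Cv,W_0)$ and $\mathrm{Hom}(W_0,\mathbb Cv)$. If the first is $\mathrm{Hom}(\mathbb Cv,W')$, then $\mathbb Cv\oplus W'$ is stable under $\mathrm{Lie}\,H$, so $W'=W_0$. By duality, the second is all of $\mathrm{Hom}(W_0,\mathbb Cv)$. Together with $\mathrm{Lie}\,T$, they generate $\mathfrak{gl}_e$. □

**Lemma 4.** *Let $\mathcal H^b$ be the $b$-th cohomology sheaf of $\iota_s^!\mathcal M$.*

1. *$\mathcal H^b$ is lisse. Each of its irreducible subquotients is a summand of some $M_1(V)\otimes\kappa'$, where $M_1$ is an irreducible constituent of $M|_{GL_s}$ and $\kappa'$ is a Kummer sheaf.*
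2. *$\mathcal H^b=0$ unless $b\ge2$ and $e\le2b+1$.*

*Proof.* (1) Call a complex on $X_n\setminus X_{-1}$ admissible if its cohomology sheaves have the stated form on every $U_t$, with $t$ in place of $s$. Admissibility is preserved by cones and truncations. If a sheaf $\mathcal F$ on $U_t$ has the stated form, then $R\iota_{t*}\mathcal F$ is admissible. This follows from (B.1) and Lemma 2, with $t$ in place of $n$, because each $M_2(W)$ is a summand of some $W^{a,a'}$. In particular, $\mathcal M$ is admissible.

If an admissible complex $C$ is supported on $X_t$, the cone of $C\to R\iota_{t*}\iota_t^*C$ is admissible and supported on $X_{t-1}$. So $\mathcal M$ is an iterated extension of shifts of complexes $R\iota_{t*}\mathcal F$ as above. Finally, $\iota_s^!R\iota_{t*}\mathcal F$ equals $\mathcal F$ if $t=s$, and is zero otherwise.

(2) The sheaf $\mathcal M$ is the direct image of its restriction to $X_n\setminus X_s$. Hence $\mathcal H^0=\mathcal H^1=0$. If $\kappa$ is nontrivial, Lemma 3 shows that $\mathcal M$ is extended by zero from $U_n$ near $U_s$, and (A.1) gives $b\ge e$.

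Let $\kappa$ be trivial. By (B.1), it suffices to show that
$$\iota_s^!\,\iota_{n*}M_2(W)\in D^{\ge\lfloor e/2\rfloor}$$
for each irreducible $M_2$ that occurs. Choose $a+a'$ minimal such that $M_2$ occurs in
$$(\mathbb C^e)^{a,a'}=(\mathbb C^e)^{\otimes a}\otimes(\mathbb C^{e*})^{\otimes a'}.$$
Let $Q$ be the quotient of this space by all insertions of the identity tensor $\mathrm{id}_e=\sum_iv_i\otimes v_i^*$. By minimality, $M_2$ is a summand of $Q$. For $0\le k\le e$, the natural map $\eta_k:(\mathbb C^k)^{a,a'}\to Q$ has two properties.

- *Its image is $Q^{GL_{e-k}}$.* By the first fundamental theorem of invariant theory, the invariant tensors are spanned by products of tensors on $\mathbb C^k$ with copies of $\mathrm{id}_{e-k}=\mathrm{id}_e-\mathrm{id}_k$. In $Q$, each such copy can be replaced by $-\mathrm{id}_k$.
- *It is injective if $2k\le e$.* For $i\le k$, fix $v_i$ and $v_i^*$, and send $v_{k+i}\mapsto v_i$ and $v_{k+i}^*\mapsto-v_i^*$. Send the other basis vectors to zero. This kills $\mathrm{id}_e$, and so induces a left inverse of $\eta_k$.

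On $Y$, consider the map $W^{a,a'}\to\iota_{n*}Q(W)$, with kernel $\mathcal J$ and image $\mathcal Q$. Specialization maps respect the pairing of $W$ with $\overline W$. So at a point of $Y_{s+k}$, this map is $\eta_k$ in suitable bases. By the first property and Lemma 3, applied to every stratum, $\iota_{n*}M_2(W)$ is a summand of $\mathcal Q$.

By the second property, $\mathcal J$ vanishes on $Y_{s+k}$ for $k\le e/2$. On each remaining stratum it is a summand of $V^{a,a'}$, because $\ker\eta_k$ is a $GL_k$-subrepresentation. Now (A.1) and (A.2) give
$$\iota_s^!\mathcal J\in D^{\ge\lfloor e/2\rfloor+1},\qquad\iota_s^!W^{a,a'}\in D^{\ge e}.$$
It follows that $\iota_s^!\mathcal Q\in D^{\ge\lfloor e/2\rfloor}$. □

## Appendix C. The Vanishing Theorem

**Theorem 4.** *Let $0\le n\le p-2$. Let $M$ be an irreducible representation of $GL_n$ of level $h$ and width less than $p$, and let $\kappa$ be a Kummer sheaf on $U_n$. Then*
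$$H^j(U_n,M(V)\otimes\kappa)=0\qquad\text{for }5j<h.$$

*Proof.* We use induction on $j$, for all $n$, $M$ and $\kappa$ at once. The statement is trivial for $j<0$, so let $0\le5j<h$. By Lemma 3, $\mathcal M$ vanishes on $U_t$ for $0\le t<h$. Its specialization maps are injective, and $X_{-1}$ lies in the closure of $U_0$. So it also vanishes on $X_{-1}$. We show that the outer terms vanish in the exact sequence
$$H^j(X_n,\mathcal M)\to H^j(U_n,M(V)\otimes\kappa)\to H^{j+1}_{X_{n-1}}(X_n,\mathcal M).$$

Define $\alpha:\mathbb A^1\times X_n\to X_n$ by $\alpha(\tau,f)=f(\tau x)$. For $\tau\ne0$, this substitution preserves $V$. For $\tau=0$, it lands in $X_{-1}$. Hence $\alpha^*\mathcal M=\mathcal T\boxtimes\mathcal M$, where $\mathcal T$ is the extension by zero of a tame rank-one sheaf on $\mathbb G_m$. We have $H^*(\mathbb A^1,\mathcal T)=0$, so $\alpha^*\mathcal M$ has no cohomology. Since $\alpha$ has the section $\tau=1$, we conclude that $H^*(X_n,\mathcal M)=0$.

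The group with supports is built from subquotients of
$$H^{j'}\big(U_s,\mathcal H^b(\iota_s^!\mathcal M)\big),\qquad j'=j+1-b,\quad-1\le s<n .$$
For $s=-1$, note that $\mathcal M$ is an iterated extension of sheaves $\iota_{t!}\mathcal F$, with $\mathcal F$ lisse and $t\ge h$. By (A.1), only $b\ge h+1>j+1$ occurs, and then $j'<0$.

For $s\ge0$, Lemma 4 allows us to assume that $b\ge2$ and $n-s\le2b+1$. In particular, $j'<j$. It also allows us to replace the coefficients by $M_1(V)\otimes\kappa'$, with $M_1$ a constituent of $M|_{GL_s}$. The width of $M_1$ is less than $p$. By the definition of the level, the level of $M_1$ is at least
$$h-(n-s)>5j-2b-1\ge5(j+1-b)=5j',$$
where the last inequality uses $b\ge2$. The group therefore vanishes by induction. □

## Appendix D. Proof of Theorem 1

Let $n=d-1$, and let $M$ have level $h\ge1$ and width at most $w$. We first show that
$$\dim H^j(U_n,M(V))\le12A^{j+2h}\qquad(j\ge1).\tag{D.1}$$
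Since $U_n$ is affine, we may assume that $j\le\dim U_n$. We may also replace $M$ by the product $P$ in (1).

Take successive general hyperplane sections $Z_i$ of $U_n$, with $\dim Z_i=i$. By (T4), $H^j(U_n,P(V))$ injects into $H^j(Z_j,P(V))$. The relative cohomology of $(Z_j,Z_{j-1})$ is concentrated in degree $j$ and surjects onto the latter group. Writing $\mathrm{Eu}$ for the Euler characteristic, we obtain
$$\dim H^j(U_n,P(V))\le|\mathrm{Eu}(Z_j,P(V))|+|\mathrm{Eu}(Z_{j-1},P(V))| .$$
The dual of $P$ has the same form as $P$. By Poincaré duality, it suffices to bound Euler characteristics with compact support.

Let $\Sigma=\prod_iS_{|\lambda_i|}$, so that $P(V)=(V^{a,a'})^\Sigma$ for suitable $a$ and $a'$. Put $F=\sum\pm f(x_i)$, with $a$ plus signs and $a'$ minus signs. Up to a shift and the sign character of $\Sigma$, the Künneth formula identifies $H^*_c(Z_i,V^{a,a'})$ with
$$H_c^*(Z_i\times\mathbb A^{a+a'},\mathcal L_\psi(F)).$$
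Every $\sigma\in\Sigma$ has order prime to $p$, because $w<p$. Apply (T5) to the Artin–Schreier cover defined by $F$, and project onto the $\psi$-component. The alternating trace of $\sigma$ then equals the compactly supported Euler characteristic of $\mathcal L_\psi(F)$ on the fixed locus $Z_i\times\mathbb A^{c(\sigma)}$, where $c(\sigma)$ is the number of cycles.

This locus is an affine space minus at most one hyperplane, and $\deg F\le d+1$. By (T6), the trace has modulus at most $6(d+2)^{i+c(\sigma)}$. Moreover,
$$\frac1{k!}\sum_{\sigma\in S_k}(d+2)^{c(\sigma)}=\binom{d+1+k}k\le A\qquad(k\le w).$$
Averaging over $\Sigma$ bounds the Euler characteristic on $Z_i$ by $6A^{i+2h}$. This proves (D.1).

Now normalize $V$ to have weight zero, and recall that $|U_n(\mathbb F_q)|\ge q^{\dim U_n}/2$. The trace formula, Poincaré duality and (T1) give
$$|\mathbb E_f\,\chi_M(\Theta_f)|\le2\sum_jq^{-j/2}\dim H^j(U_n,M^*(V)).$$
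By Theorem 4, only $j\ge h/5$ contributes. Using (D.1) and $A\ge5$, we get
$$|\mathbb E_f\,\chi_M(\Theta_f)|\le48A^{2h}(A/\sqrt q)^{h/5}\le A^{6h}q^{-h/10}.$$

Finally, the coefficient of $\chi_M$ in $G$ has modulus at most $\dim M\int G$, since $G\ge0$. By (2) and $q\ge A^{200}$,
$$\Big|\mathbb E_f\,G(\Theta_f)-\int G\Big|\le\sum_{h\ge1}A^{10h}q^{-h/10}\int G\le2q^{-1/20}\int G .\qquad\square$$
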